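# Approximate Intervention Covers of a Causal Graph: A Sharp Noise Threshold over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention cover of a causal graph is a set of experiments that determines all interventional distributions. Kandasamy, Bhattacharyya and Honavar showed that a smallest cover can be exponentially large. We determine how much noise such a lower bound can withstand when the distributions are wanted only up to a fixed total variation distance. Suppose that there are $n$ variables with $q$ values each, that each meets at most $\Delta\ge3$ bi-directed edges, and that every mechanism gives every value probability at least $\gamma/q$. If $(1-\gamma)(\Delta-1)<1$, the worst-case size of a smallest approximate cover is $q^{\Theta(\log n)}$, however large the C-components are. If $(1-\gamma)(\Delta-1)=1$, it is $q^{O(n^{2/3})}$. If $(1-\gamma)(\Delta-1)>1$ and $q$ exceeds a constant depending on $\gamma$ and $\Delta$, it is $q^{\Theta(n)}$, even for graphs of in-degree one. For binary variables we prove an exponential lower bound for $\gamma\le1/1000$ on graphs of large constant degree, but do not locate the threshold.

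## Introduction

In the presence of unobserved confounders, observations do not determine the effects of all actions (Pearl 2009). Some experiments must be performed, and the outcomes of the others can then be deduced from the causal graph. Kandasamy, Bhattacharyya, and Honavar (2019) call a smallest sufficient set of experiments a *minimum intervention cover*, $\mathsf{MIC}(G)$. We study how its size changes when the mechanisms are noisy and a small error is allowed.

### Related Work

Kandasamy, Bhattacharyya, and Honavar (2019) characterize covers for positive models through structures called bushes. Their Corollary 8.1 shows that $\mathsf{MIC}(G)$ has constant size when the degrees and the C-components are bounded. Their Lemma 7 gives exponential lower bounds when the bushes are large. Akbari, Etesami, and Kiyavash (2022) study the cheapest experiments for one specified effect. Both works concern exact identification.

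Acharya et al. (2018) learn all interventional distributions approximately from $O(\log n)$ interventions, without positivity, for bounded in-degree and bounded C-components. Their upper and lower bounds are exponential in the size of the C-components, and the lower bound does not require the mechanisms to be noisy. We know of no earlier result that decides whether this exponential dependence persists under a fixed amount of noise.

Several of our tools have precedents. The observation that noise splits a system into percolation clusters has been used to simulate noisy quantum circuits (Aharonov 2000; Rajakumar, Watson, and Liu 2024). Our lower bounds use the sparse codes of Gallager (1963) and the link between code distance and limited independence (Alon, Babai, and Itai 1986). They reveal a correlation only on certain inputs, in the spirit of conditional disclosure of secrets (Gertner et al. 2000).

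### Motivation

A lower bound for exact identification says that omitting an experiment leaves *some* ambiguity, which may be too small to matter. Example 2 gives a graph whose exact cover is exponential, but whose approximate cover is polynomial at every positive noise rate. Large C-components might therefore be harmless in noisy systems of bounded degree. We determine the noise rates at which this is so for all alphabets, up to a subexponential bound at a single critical rate.

### Contributions

Fix the bi-directed degree $\Delta\ge3$, the noise rate $\gamma\in(0,1)$ and the error $\varepsilon\in(0,1)$. Put $\lambda=(1-\gamma)(\Delta-1)$. We prove the following.

1. If $\lambda>1$, then for every sufficiently large alphabet size $q$, some graphs of in-degree one need $q^{\Omega(n)}$ interventions. The bound also holds for adaptive learners (Theorem 8).
2. This range of noise rates cannot be enlarged. For every alphabet and any in-degree, $q^{O(\log n)}$ interventions suffice if $\lambda<1$, and $q^{O(n^{2/3})}$ suffice if $\lambda=1$ (Theorem 3).
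3. At every noise rate, some graphs need $q^{\Omega(\log n)}$ interventions (Theorem 5).
4. For binary variables and $\gamma\le1/1000$, some graphs of large constant degree need $2^{\Omega(n)}$ interventions (Theorem 9).

## Preliminaries

### Causal Models and Noise

A causal graph $G$ has observable variables $\mathbf V=\{V_1,\dots,V_n\}$, listed in topological order, with values in an alphabet $\Sigma$ of size $q\ge2$. Each bi-directed edge carries an unobservable parent of its two endpoints. These unobservables are independent and have finite ranges. A model specifies their distributions and, for each $V$, a *mechanism* $P_V$: the conditional distribution of $V$ given all its parents, observable and unobservable.

**Definition 1 (Noise).** For $0<\gamma<1$, a model is *$\gamma$-positive* if every entry of every mechanism is at least $\gamma/q$.

Write $\theta=1-\gamma$. A model is $\gamma$-positive exactly when $P_V=\theta R_V+\gamma/q$ for some mechanisms $R_V$, which we call *clean*. Equivalently, each variable is independently *open* with probability $\theta$. An open variable follows $R_V$, and a closed variable takes a uniform value.

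### Notation

Bold letters denote sets of variables and their assignments, and $\mathsf{Pa}(\mathbf T)$ is the set of observable parents of $\mathbf T$ outside $\mathbf T$. In-degree and out-degree count directed edges only. The *bi-directed degree* of $G$ is the largest number of bi-directed edges at a variable. Distance always means total variation distance.

### Interventions and Approximate Identifiability

The intervention $do(\mathbf s)$ fixes a set $\mathbf S$ to $\mathbf s$ and reveals the joint distribution of $\mathbf V\setminus\mathbf S$. Different assignments count as different interventions.

**Definition 2 (Approximate cover).** A set $\mathcal I$ of interventions is a *$(\gamma,\varepsilon)$-cover* of $G$ if any two $\gamma$-positive models on $G$ that agree on $\mathcal I$ are within distance $\varepsilon$ under every intervention. We write $\mathsf{MIC}_{\gamma,\varepsilon}(G)$ for a smallest one.

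Thus $|\mathsf{MIC}_{\gamma,\varepsilon}(G)|\le|\mathsf{MIC}(G)|\le(q+1)^n$.

**Definition 3 (Learner).** A *learner* knows $G$ and $\gamma$, chooses interventions adaptively and possibly at random, and is told each resulting distribution exactly. On every $\gamma$-positive model, with probability at least $2/3$, it must output all interventional distributions to within distance $1/3$.

### C-Component Factorization

A *C-component* is a set of variables connected by the bi-directed edges among them. Let $C(\mathbf T)$ be the partition of $\mathbf T$ into the maximal C-components of the subgraph induced on $\mathbf T$. For an assignment $\mathbf v$ of $\mathbf V$, define
$$Q[\mathbf T](\mathbf v)=\mathbb E_{\mathbf u}\prod_{V\in\mathbf T}P_V(v\mid\mathsf{pa}(V),\mathbf u)=\Pr[\mathbf t\mid do(\mathsf{pa}(\mathbf T))].$$
Define $R[\mathbf T]$ in the same way from the clean mechanisms.

**Lemma 1** (Tian and Pearl 2002). *In every model, $Q[\mathbf T]=\prod_{\mathbf B\in C(\mathbf T)}Q[\mathbf B]$. If $\mathbf v$ is consistent with $\mathbf s$, its probability under $do(\mathbf s)$ is $Q[\mathbf V\setminus\mathbf S](\mathbf v)$. If, in addition, the mechanisms are positive and $\mathbf B\in C(\mathbf V\setminus\mathbf S)$, then*
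$$Q[\mathbf B](\mathbf v)=\prod_{V_i\in\mathbf B}\Pr[v_i\mid v_1,\dots,v_{i-1},do(\mathbf s)].$$

**Example 1.** The *comb* with $k$ teeth has a path $Y_1\leftrightarrow\dots\leftrightarrow Y_k$ and edges $A_j\to Y_j$ and $A_j\leftrightarrow Y_j$ for each $j$. The sets $\{A_1,\dots,A_k\}$ and $\{Y_1,\dots,Y_k\}$ form a bush. Lemma 7 of Kandasamy, Bhattacharyya, and Honavar (2019) therefore gives $|\mathsf{MIC}|\ge(q+1)^k$.

## Small Approximate Covers

**Overview:** A closed variable ignores its confounders. A noisy model is therefore a mixture of models whose C-components are *clusters*, that is, members of $C(\mathbf O)$ for the random set $\mathbf O$ of open variables. If the clusters are usually small, it suffices to identify the small factors.

Expanding the products that define $Q$ and $R$ gives
$$Q[\mathbf T]=\sum_{\mathbf O\subseteq\mathbf T}\theta^{|\mathbf O|}(\gamma/q)^{|\mathbf T\setminus\mathbf O|}R[\mathbf O],\tag{1}$$
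$$R[\mathbf T]=\theta^{-|\mathbf T|}\sum_{\mathbf O\subseteq\mathbf T}(-\gamma/q)^{|\mathbf T\setminus\mathbf O|}Q[\mathbf O].\tag{2}$$

**Lemma 2.** *Let $G$ have bi-directed degree at most $\Delta$. Suppose that, with probability at least $1-\varepsilon$, every cluster has at most $k$ variables. Then $|\mathsf{MIC}_{\gamma,\varepsilon}(G)|\le n(\Delta+1)^{2k}q^{\Delta k}$.*

*Proof.* For each C-component $\mathbf B$ with $|\mathbf B|\le k$, include all interventions whose target set is the set of bi-directed neighbors of $\mathbf B$ outside $\mathbf B$. Each such $\mathbf B$ is the vertex set of a walk of $2k$ steps that may pause, so there are at most $n(\Delta+1)^{2k}$ of them. Each contributes at most $q^{\Delta k}$ interventions.

By Lemma 1, these interventions determine $Q[\mathbf B]$ for all such $\mathbf B$, and hence $Q[\mathbf T]$ whenever $|\mathbf T|\le k$. By (2) and factorization, they determine $R[\mathbf O]$ whenever all members of $C(\mathbf O)$ have size at most $k$.

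Fix $do(\mathbf s)$ and let $\mathbf T=\mathbf V\setminus\mathbf S$. By (1), its distribution is a mixture of the distributions $q^{-|\mathbf T\setminus\mathbf O|}R[\mathbf O]$, with weights $\theta^{|\mathbf O|}\gamma^{|\mathbf T\setminus\mathbf O|}$ that do not depend on the model. Deleting $\mathbf S$ only shrinks clusters, so the undetermined terms have total weight at most $\varepsilon$. □

**Example 2.** In a comb, a cluster with more than $2r$ variables contains $r$ consecutive open $Y_j$. This has probability at most $n\theta^r$. For every fixed $\gamma>0$ and $q$, the comb thus has a $(\gamma,\varepsilon)$-cover of size polynomial in $n/\varepsilon$.

**Theorem 3.** *Let $G$ have $n\ge2$ variables and bi-directed degree at most $\Delta$, where $\Delta\ge3$. Let $0<\varepsilon<1$ and $\lambda=\theta(\Delta-1)$. Then*
$$|\mathsf{MIC}_{\gamma,\varepsilon}(G)|\le\begin{cases}q^{O(\log(n/\varepsilon))}&\text{if }\lambda<1,\\ q^{O((n/\varepsilon)^{2/3})}&\text{if }\lambda=1,\end{cases}$$
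*with constants depending only on $\gamma$ and $\Delta$.*

*Proof.* Let $\lambda<1$. Explore the cluster of an open variable by testing, one at a time, the untested neighbors of the open variables found so far. If the cluster has more than $k$ variables, at least $k$ of the first $(\Delta-1)k+1$ tests succeed. The expected number of successes in that many tests is at most $\lambda k+1$. For $k\ge2/(1-\lambda)$, Hoeffding's inequality bounds the probability by $\exp(-(1-\lambda)^2k/(2\Delta))$. After a union bound, Lemma 2 applies with
$$k=\lceil2\Delta(1-\lambda)^{-2}\ln(n/\varepsilon)\rceil.$$

For $\lambda=1$ we use a standard argument (compare Nachmias and Peres 2010). Apart from its first variable, a cluster is dominated in size by $\Delta$ branching processes with offspring distribution $\mathrm{Bin}(\Delta-1,\theta)$. A critical branching process with finite positive variance has total size above $k$ with probability $O(k^{-1/2})$ (Harris 1963). The expected number of variables in clusters larger than $k$ is therefore $O(nk^{-1/2})$. Such a cluster exists with probability $O(nk^{-3/2})$, so Lemma 2 applies with $k=O((n/\varepsilon)^{2/3})$. □

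When the in-degree is bounded, exact distributions are not needed.

**Corollary 3.1.** *Fix $q,\gamma,\Delta$ with $\lambda<1$, and a bound $d$ on the in-degree. Given $G$ and sample access to interventions on a $\gamma$-positive model, $\mathrm{poly}(n/\varepsilon)$ samples and time suffice to construct, with probability at least $2/3$, a polynomial-time sampler that is within distance $2\varepsilon$ under every intervention.*

*Proof.* Take $k$ as above and put $\zeta=\varepsilon/(nq^{(d+1)k+1})$. For each subset $\mathbf T$ of a C-component of size at most $k$, estimate $Q[\mathbf T]$ by sampling every $do(\mathsf{pa}(\mathbf T))$. The coefficients in (2) have absolute sum at most $(2/\theta)^k$. Polynomially many samples therefore give all entries of all these $R[\mathbf T]$ to within $\zeta$, with probability at least $2/3$.

Given $do(\mathbf s)$, draw the open set $\mathbf O\subseteq\mathbf V\setminus\mathbf S$. Output anything if some cluster is larger than $k$, which costs at most $\varepsilon$. Otherwise give the closed variables uniform values and generate the open ones in topological order.

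For $V_i$ in a cluster $\mathbf B$, put $\mathbf B_i=\mathbf B\cap\{V_1,\dots,V_i\}$. The true conditional distribution of $V_i$ is $R[\mathbf B_i]/R[\mathbf B_{i-1}]$. Normalizing the positive part of the estimate of $R[\mathbf B_i]$ gives a distribution within distance $q\zeta/R[\mathbf B_{i-1}]$ of it. (If the positive part vanishes, any distribution meets this bound.) Both distributions depend only on the earlier variables in $\mathbf B_i\cup\mathsf{Pa}(\mathbf B_i)$. These have at most $q^{(d+1)k}$ assignments, each of true probability at most $R[\mathbf B_{i-1}]$ given $\mathbf O$. Each step thus adds at most $\varepsilon/n$ to the distance. □

## Lower Bounds

**Overview:** We construct a reference model $M_0$ and models $M_{\mathbf a}$ indexed by a secret key $\mathbf a$. An intervention that guesses too little of the key has exactly the same distribution in both. The intervention that enters the whole key has nearly disjoint distributions in the two.

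Noise creates two difficulties. It can enter the key by chance, which we offset by an exact cancellation. It also erodes the difference between the models, which we protect with a code.

### Switches and Locked Families

Name two symbols of $\Sigma$ as $+1$ and $-1$.

**Definition 4 (Switch).** A *switch* with $\kappa$ keys is a set $\mathbf K$ of variables, each $A\in\mathbf K$ having its own unobservable parent $T_A$ and the clean mechanism $A=T_A$. For each key $a$ it has an assignment $\mathbf k_a$ of $\mathbf K$ and a function $g_a(\mathbf k,\mathbf t)\in[-1,1]$, subject to two conditions.

1. The *gain* $\mu=\theta\,\mathbb E_{\mathbf t}\,g_a(\mathbf k_a,\mathbf t)$ is positive and does not depend on $a$.
2. For each $do(\mathbf s)$, at most one key $a$ satisfies
$$\mathbb E_{\mathbf t}\Big[g_a(\mathbf k,\mathbf t)\prod_{A\in\mathbf K\setminus\mathbf S}P_A(k_A\mid t_A)\Big]\ne0\tag{3}$$
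for some $\mathbf k$ consistent with $\mathbf s$. We say that $do(\mathbf s)$ *tries* this key.

**Claim 1.** *(i) For every $q$ there is a switch with one variable, $q$ keys and gain $\theta^2(1-1/q)$. (ii) For $q=2$ and every $\kappa$ there is a switch with $\kappa$ variables, $\kappa$ keys and gain $\theta^2$.*

*Proof.* (i) Let $T_A$ be uniform on $\Sigma$. For $a\in\Sigma$ put $k_a=a$ and
$$g_a(k,t)=\mathbb 1[k=a]\,\big(\theta+\gamma/q-\mathbb 1[t=a]\big).$$
Then $\mathbb E_t\,g_a(a,t)=\theta(1-1/q)$. The left side of (3) vanishes unless $k=a$. If $k=a$ and $A\notin\mathbf S$, it equals $(\theta+\gamma/q)/q-P_A(a\mid a)/q=0$. So only interventions that set $A=a$ try $a$.

(ii) Take variables $A_1,\dots,A_\kappa$ whose unobservables equal $-1$ with probability $\eta=\gamma/2$. Let $\mathbf k_a$ be $-1$ at $A_a$ and $+1$ elsewhere, and put $g_a(\mathbf k,\mathbf t)=\mathbb 1[\mathbf k=\mathbf k_a]\,t_a$. The gain is $\theta(1-2\eta)=\theta^2$.

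Noise flips a variable with probability $\eta$. If $A_a\notin\mathbf S$ and $\mathbf k=\mathbf k_a$, the left side of (3) therefore has the factor
$$\mathbb E\,[\,t_aP_{A_a}(-1\mid t_a)\,]=(1-\eta)\eta-\eta(1-\eta)=0.$$
So an intervention tries $a$ only if $A_a$ is the unique variable of the switch that it sets to $-1$. □

**Definition 5 (Locked family).** The graph of a *locked family* has childless *gates* $Y_1,\dots,Y_N$, copies $\mathbf K_1,\dots,\mathbf K_N$ of a switch, and *core* variables that have no observable parents. Each $A\in\mathbf K_j$ has only the edges $A\to Y_j$ and $A\leftrightarrow Y_j$, the latter carrying $T_A$. Every other bi-directed edge carries a *spin*, uniform on $\{\pm1\}$. Each gate has a sign $\chi_j\in\{\pm1\}$, which is a function of its spins and its core parents.

For a vector of keys $\mathbf a$, the clean mechanism of $Y_j$ in the model $M_{\mathbf a}$ outputs $y\in\{\pm1\}$ with probability $(1+y\,g_{a_j}\chi_j)/2$. In $M_0$ it outputs a uniform sign. The models are otherwise identical, and all have noise rate $\gamma$.

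Write $\hat y=y$ for $y=\pm1$ and $\hat y=0$ for other symbols. The *key intervention* for $\mathbf a$ sets each $\mathbf K_j$ to $\mathbf k_{a_j}$. The next claim is immediate from the definitions.

**Claim 2.** *Under the key intervention for $\mathbf a$, the spins and core values have the same joint distribution in $M_0$ and $M_{\mathbf a}$, and it does not depend on $\mathbf a$. Given the spins and core values, the $\hat Y_j$ are independent, with mean $0$ in $M_0$ and mean $\mu\chi_j$ in $M_{\mathbf a}$.*

Call $\beta\subseteq[N]$ a *check* if negating some fixed set of spins preserves every core mechanism, negates $\chi_j$ for $j\in\beta$, and preserves $\chi_j$ for $j\notin\beta$.

**Lemma 4.** *If $M_{\mathbf a}$ and $M_0$ differ under $do(\mathbf s)$, there is a nonempty $J\subseteq[N]$ such that $do(\mathbf s)$ tries $a_j$ at switch $j$ for every $j\in J$, and $|J\cap\beta|$ is even for every check $\beta$.*

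*Proof.* The mechanism of $Y_j$ in $M_{\mathbf a}$ equals its mechanism in $M_0$ plus $\frac\theta2\hat y_j\,g_{a_j}\chi_j$. Fix $\mathbf v$ consistent with $\mathbf s$. Expand $Q[\mathbf V\setminus\mathbf S](\mathbf v)$ according to the set $J$ of gates at which the added term is chosen. The term $J=\emptyset$ is the probability in $M_0$.

The spins and the unobservables of different switches are independent. The term for $J$ therefore has as factors the left side of (3) for each $j\in J$, and
$$\mathbb E_{\text{spins}}\Big[\prod_{j\in J}\chi_j\prod_{\text{core }W\notin\mathbf S}P_W\Big].$$
If $|J\cap\beta|$ is odd, negating the spins associated with $\beta$ shows that this expectation equals its own negative. A nonzero term thus has both stated properties. □

### A Lower Bound at Every Noise Rate

**Theorem 5.** *Fix $\gamma,\varepsilon\in(0,1)$. For all large $n$ there is a graph on $n$ variables, of bi-directed degree at most $3$ and in-degree at most one, such that $|\mathsf{MIC}_{\gamma,\varepsilon}(G)|\ge q^{\Omega(\log n)}$ for every $q\ge2$.*

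*Proof.* Let $k=\lfloor\ln n/(4\ln(2/\theta^2))\rfloor$. Take $m=\lfloor n/(2k)\rfloor$ disjoint combs with $k$ teeth, and pad with isolated variables. Use the switch of Claim 1(i), and let $\chi_j$ be the product of the spins at $Y_j$.

Adjacent gates form a check, so the set $J$ of Lemma 4 contains all gates of some comb. An intervention tries at most one complete vector of keys on each comb. Given fewer than $q^k$ interventions, choose on each comb a vector that none of them tries. Then $M_{\mathbf a}$ and $M_0$ agree on all these interventions.

Under the key intervention, the products $\prod_j\hat Y_j$ over the different combs are independent. Since $\prod_j\chi_j=1$ on a comb, their means are $0$ in $M_0$ and $\mu^k\ge n^{-1/4}$ in $M_{\mathbf a}$. By Hoeffding's inequality the distance is at least $1-2\exp(-m\mu^{2k}/8)$, which tends to $1$. □

### Exponential Lower Bounds

On a single long comb the signal $\mu^k$ is exponentially small. To preserve it, we take the checks from a code of Gallager (1963). We include the short proof of its distance.

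**Lemma 6.** *Let $D\ge2$ divide $N$, and put $\delta=e^{-5}D^{-3}$. There are three partitions of $[N]$ into blocks of size $D$ such that every nonempty set meeting each block in an even number of elements has size greater than $\delta N$.*

*Proof.* Choose the partitions independently and uniformly. An offending set has even size $2r\le\delta N$, and in each partition it lies within $r$ blocks. For a fixed set and one partition, this has probability at most $\binom{N/D}{r}(rD/N)^{2r}\le(erD/N)^r$. The expected number of offending sets is at most
$$\sum_{1\le r\le\delta N/2}\Big(\frac{eN}{2r}\Big)^{2r}\Big(\frac{erD}{N}\Big)^{3r}=\sum_{1\le r\le\delta N/2}\Big(\frac{e^5D^3r}{4N}\Big)^r\le\sum_{r\ge1}8^{-r}<1.\qquad\square$$

We regard blocks of different partitions as distinct, so each $j$ lies in three blocks.

**Lemma 7.** *Consider a locked family in which every block from Lemma 6 is a check and $\kappa\ge(e/\delta)^2$. Suppose that the core values determine a list of at most $2^{\alpha N}$ vectors in $\{-1,0,1\}^N$. Suppose also that, with probability at least $1-p$, some $\pi$ in the list satisfies $\sum_j\pi_j\chi_j\ge\omega N$. For $0<\tau<\mu\omega$ put*
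$$\xi=p+e^{-(\mu\omega-\tau)^2N/2}+2^{\alpha N}e^{-\tau^2N/2}.$$
*Then every $(\gamma,\varepsilon)$-cover with $\varepsilon<1-\xi$ has size at least $\kappa^{\delta N/2}$. If $\xi<1/3$, every learner needs at least $\kappa^{\delta N/2}/3$ interventions in the worst case.*

*Proof.* Fix $\mathbf a$ and apply its key intervention. Consider the observable event that $\sum_j\pi_j\hat Y_j\ge\tau N$ for some $\pi$ in the list. By Claim 2, Hoeffding's inequality and a union bound, its probability in $M_0$ is at most $2^{\alpha N}e^{-\tau^2N/2}$. For $M_{\mathbf a}$, condition on the spins and core values and use the $\pi$ from the hypothesis. The event then fails with total probability at most $p+e^{-(\mu\omega-\tau)^2N/2}$. So the distance is at least $1-\xi$, for every $\mathbf a$.

Now fix $do(\mathbf s)$ and choose $\mathbf a$ uniformly. The events that $do(\mathbf s)$ tries $a_j$ at switch $j$ are independent, each with probability at most $1/\kappa$. By Lemmas 4 and 6, the models differ under $do(\mathbf s)$ only if at least $r=\lceil\delta N\rceil$ of these events occur. This has probability at most
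$$\binom Nr\kappa^{-r}\le\Big(\frac e{\delta\kappa}\Big)^r\le\kappa^{-\delta N/2}.$$
Hence any set of fewer than $\kappa^{\delta N/2}$ interventions fails to separate $M_0$ from some $M_{\mathbf a}$.

Finally, run a learner that uses at most $m$ interventions on $M_0$ and on a random $M_{\mathbf a}$, with the same random choices. The run on $M_0$ is independent of $\mathbf a$, so the runs differ with probability at most $m\kappa^{-\delta N/2}$. If $\xi<1/3$, no output is correct for both models. Hence $4/3\le1+m\kappa^{-\delta N/2}$. □

We can now state the main result.

**Theorem 8.** *Let $\Delta\ge3$ and $\gamma\in(0,1)$ satisfy $(1-\gamma)(\Delta-1)>1$. There are $c>0$ and $q_0$, depending only on $\gamma$ and $\Delta$, with the following property. For all large $n$ there is a graph $G$ on $n$ variables, of bi-directed degree at most $\Delta$ and with in-degree and out-degree at most one, such that for every $q\ge q_0$,*
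$$|\mathsf{MIC}_{\gamma,\,1-2^{-cn}}(G)|\ge q^{cn}.$$
*Every learner for $G$ also needs $q^{cn}$ interventions.*

The proof is in the Appendix. It realizes each check by a graph of constant size that stays well connected at noise rates arbitrarily close to the threshold. Theorems 3, 5 and 8 give the following.

**Corollary 8.1.** *Fix $\Delta\ge3$ and $\gamma,\varepsilon\in(0,1)$. Over graphs with $n$ variables and bi-directed degree at most $\Delta$, the maximum of $|\mathsf{MIC}_{\gamma,\varepsilon}(G)|$ is*

- *$q^{\Theta(\log n)}$ if $\gamma>1-\frac1{\Delta-1}$;*
- *$q^{O(n^{2/3})}$ if $\gamma=1-\frac1{\Delta-1}$;*
- *$q^{\Theta(n)}$ if $\gamma<1-\frac1{\Delta-1}$ and $q\ge q_0(\gamma,\Delta)$.*

The exponential phase also occurs for binary variables.

**Theorem 9.** *Let $q=2$ and $0<\gamma\le1/1000$. There are absolute constants $c>0$ and $\Delta_0$ such that, for all large $n$, some graph on $n$ variables with all degrees at most $\Delta_0$ has $|\mathsf{MIC}_{\gamma,\,1-2^{-cn}}(G)|\ge2^{cn}$. Every learner for it also needs $2^{cn}$ interventions.*

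*Proof.* Decreasing $\gamma$ enlarges the class of models, so take $\gamma=1/1000$. Use Lemma 6 with $D=6$, and the switch of Claim 1(ii) with $\kappa=\lceil(e/\delta)^2\rceil$.

For each block $\beta$, add core variables $W_{\beta,1},\dots,W_{\beta,200}$. Join each of them to each of the six gates of $\beta$ by a directed and a bi-directed edge. All degrees are bounded, and after padding with isolated variables we may take $N=\Theta(n)$.

The clean mechanism of $W_{\beta,i}$ outputs $+1$ if its six spins are equal, and $-1$ otherwise. Let $i(\beta)$ be the first $i$ with $W_{\beta,i}=+1$, or $1$ if there is none. Define $\chi_j$ as the product, over the three blocks $\beta\ni j$, of the spin on $W_{\beta,i(\beta)}\leftrightarrow Y_j$. Negating all spins at $W_{\beta,1},\dots,W_{\beta,200}$ shows that $\beta$ is a check.

Call $\beta$ *good* if the six spins at $W_{\beta,i(\beta)}$ are equal. Each $W_{\beta,i}$ is $+1$ with probability at least $1/32$. It is $+1$ with unequal spins with probability at most $\gamma/2$. Blocks therefore fail to be good independently, each with probability at most
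$$16\gamma+(31/32)^{200}<0.018.$$
Except with probability $e^{-\Omega(N)}$, at most $0.01N$ of the $N/2$ blocks fail, and they contain at most $0.06N$ gates.

Take the list of all vectors $\pi_j=\prod_{\beta\ni j}\sigma_\beta$, where $\sigma$ assigns a sign to each block. Giving each good block its common spin yields $\sum_j\pi_j\chi_j\ge0.88N$. Apply Lemma 7 with $\alpha=1/2$, $\omega=0.88$, $\mu=\theta^2$ and $\tau=0.85$. Since $\mu\omega>0.87$ and $\tau^2>\ln2$, we get $\xi=e^{-\Omega(N)}$. □

## Summary and Discussion

On graphs of bi-directed degree $\Delta\ge3$ and over sufficiently large alphabets, the exponential lower bound for intervention covers survives approximation exactly when $\gamma<1-1/(\Delta-1)$. Above that rate, covers of polynomial size exist for every fixed alphabet with no bound on the C-components, and in the worst case polynomial size is necessary.

Our noise assumption concerns the mechanisms given the confounders, so it is stronger than positivity of the observed distribution. The constants $q_0$ and $\Delta_0$ are large, and we have not optimized them. Two questions remain open: the location of the threshold for a fixed small alphabet, and the true growth rate at $\lambda=1$.

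## Appendix: Proof of Theorem 8

Throughout, $\theta(\Delta-1)>1$. We first construct the graph that implements one check. It matters that $\rho$ below does not depend on $L$.

**Lemma 10.** *There is $\rho>0$ such that for every $L$ there is a finite graph $H$ of maximum degree at most $\Delta$, with $D\ge2$ marked vertices called ports, that has two properties. Each port has degree $\Delta-1$. If the vertices are open independently with probability $\theta$, each port lies with probability at least $\rho$ in a cluster containing at least $L$ ports.*

*Proof.* Put $b=\Delta-1$. Take a complete $b$-ary tree of depth $h$, call its root a port, and attach $b$ half-edges to every leaf.

Fix one half-edge. For $0\le i\le h$, exactly $(b-1)b^i$ other half-edges are joined to it by a path with $2i+1$ vertices. Since $\theta^2b\ge1/b$, the expected number joined to it by an open path is
$$\theta(b-1)\sum_{i=0}^h(\theta^2b)^i\ge\theta(b-1)\sum_{i=0}^hb^{-i}=\theta b\,(1-b^{-h-1}).$$
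Fix $h$ so that this exceeds $1$.

The branching process with this offspring distribution survives with some probability $\rho_0>0$. On survival, its generation sizes tend to infinity almost surely (Harris 1963). Choose $t$ so large that, if each member of generation $t$ is retained independently with probability $\theta^{h+1}$, then at least $L$ are retained with probability at least $\rho_0/2$.

Finite regular graphs of any given degree at least $2$ and arbitrarily large girth exist (Erdős and Sachs 1963). Take one of degree $b^{h+1}$ and girth greater than $2t+3$. Obtain $H$ by replacing each vertex with a copy of the tree, joining half-edges along the original edges.

A port has an open path to a fixed half-edge of its own tree with probability $\theta^{h+1}$. Explore outward from the tree at the other end of that half-edge. By the girth condition, the trees reached in generations $0,\dots,t$ are distinct and follow the branching process. In each tree of generation $t$, the port is joined to the entering half-edge by an open path with probability $\theta^{h+1}$, independently of the other trees. So $\rho=\theta^{h+1}\rho_0/2$ works. □

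*Proof of Theorem 8.*

**Constants.** Take $\rho$ from Lemma 10 and put
$$\omega=\theta\rho^3/2,\qquad\tau=\theta^2\omega/4,\qquad L=\lceil12/\tau^2\rceil.$$
Take $H$ and $D$ from Lemma 10, and $\delta$ from Lemma 6. With $|H|$ the number of vertices of $H$, let
$$q_0=\max\big\{(e/\delta)^2,\ 4(3|H|+1)2^\Delta/\omega\big\}.$$

**Graph.** Take the partitions of Lemma 6. For each block $\beta$, take a copy $H_\beta$ of $H$ with bi-directed edges, and index its ports by the elements of $\beta$. Each $j\in[N]$ then has three ports $X_{j,1},X_{j,2},X_{j,3}$, one for each partition. Add variables $Z_j,Y_j,A_j$ and the edges
$$X_{j,1}\leftrightarrow Z_j,\quad X_{j,2}\leftrightarrow Z_j,\quad Z_j\leftrightarrow Y_j,\quad X_{j,3}\leftrightarrow Y_j,\quad A_j\leftrightarrow Y_j,\quad A_j\to Y_j.$$
The degree bounds hold, and there are $3N(1+|H|/D)$ variables. Take the largest multiple $N$ of $D$ for which this is at most $n$, and pad with isolated variables. Then $N=\Theta(n)$.

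**Models.** Each $A_j$ is the switch of Claim 1(i), so $\kappa=q$ and $\mu\ge\theta^2/2$. The gates are the $Y_j$, and all remaining variables are core.

The clean mechanism of a variable in $H_\beta$ reports the vector of its spins *up to a global sign*, using one of at most $2^{\Delta-1}$ designated symbols. The clean mechanism of $Z_j$ reports the product of its three spins, so its designated symbols are $\pm1$. Let $\chi_j$ be the product of the two spins at $Y_j$.

Write $x_{j,i}$ for the spin on the edge that leaves the copy of $H$ at $X_{j,i}$. Whenever $Z_j$ is open,
$$\chi_j=Z_j\,x_{j,1}x_{j,2}x_{j,3}.\tag{4}$$

**Blocks are checks.** Negate the spins on all edges that touch $H_\beta$. If $\beta$ belongs to the first or second partition, also negate the spin on $Z_j\leftrightarrow Y_j$ for each $j\in\beta$. Every core mechanism is preserved, and $\chi_j$ changes sign exactly for $j\in\beta$.

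**The list.** Call a variable of some $H_\beta$, or a variable $Z_j$, *legible* if it shows one of its designated symbols. Call it *deceptive* if it is legible but closed. Open variables are legible, and a variable is deceptive with probability at most $2^\Delta/q$.

Within each $H_\beta$, consider the connected components of the legible variables. Call a component *large* if it contains at least $L$ ports. There are at most $3N/L$ large components in total. In each, choose a spanning tree and a reference port by a fixed rule.

A legible variable of $H_\beta$ reports the product of any two of its spins. Multiplying these reports along the spanning tree gives, for each port $X_{j,i}$ in a large component, a sign $s_{j,i}$. If the component has no deceptive variable, $s_{j,i}$ is the product of $x_{j,i}$ and the outgoing spin at the reference port.

Let $F$ be the set of $j$ for which $Z_j$ is legible and all three ports lie in large components. For each assignment $\sigma$ of signs to the large components, write $\sigma_{j,i}$ for the sign of the component containing $X_{j,i}$, and put
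$$\pi_j=\begin{cases}Z_j\prod_{i=1}^3s_{j,i}\,\sigma_{j,i}&j\in F,\\0&j\notin F.\end{cases}$$
This list depends only on the core values and has at most $2^{3N/L}$ members.

**Some member of the list correlates with $\chi$.** Call $j$ *spoiled* if $Z_j$, or a variable in one of the three copies of $H$ attached to $j$, is deceptive. This has probability at most $(3|H|+1)2^\Delta/q\le\omega/4$. Choose $\sigma$ to be the true outgoing spins at the reference ports. By (4), $\pi_j=\chi_j$ for every unspoiled $j\in F$.

Let $F_0$ be the set of $j$ for which $Z_j$ is open and each of the three ports lies in an open cluster of its own copy of $H$ with at least $L$ ports. Then $F_0\subseteq F$. The three copies are disjoint, so $\Pr[j\in F_0]\ge\theta\rho^3=2\omega$. Therefore
$$\sum_j\pi_j\chi_j\ \ge\ \Phi:=|F_0|-2\,|\{j:j\text{ is spoiled}\}|,\qquad\mathbb E\,\Phi\ge\tfrac32\omega N.$$

The quantity $\Phi$ is a function of the independent states (open, deceptive or neither) of at most $n$ variables. Each state affects at most $D$ indices $j$, and so changes $\Phi$ by at most $3D$. The bounded differences inequality (McDiarmid 1989) gives
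$$\Pr[\Phi<\omega N]\le p:=\exp\Big(-\frac{\omega^2N^2}{18D^2n}\Big).$$

**Conclusion.** Apply Lemma 7 with $\alpha=3/L$. Since $\mu\omega\ge2\tau$ and $\alpha\ln2\le\tau^2/4$,
$$\xi\le p+e^{-\tau^2N/2}+e^{-\tau^2N/4}=e^{-\Omega(n)},$$
uniformly in $q\ge q_0$. Covers with $\varepsilon<1-\xi$ need $q^{\delta N/2}$ interventions, and learners need at least a third of that number. Taking $c$ small enough proves the theorem. □

## References

Acharya, J.; Bhattacharyya, A.; Daskalakis, C.; and Kandasamy, S. 2018. Learning and testing causal models with interventions. In *Advances in Neural Information Processing Systems 31*. arXiv:1805.09697.

Aharonov, D. 2000. Quantum to classical phase transition in noisy quantum computers. *Physical Review A* 62:062311.

Akbari, S.; Etesami, J.; and Kiyavash, N. 2022. Experimental design for causal effect identification. arXiv:2205.02232.

Alon, N.; Babai, L.; and Itai, A. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7(4):567–583.

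Erdős, P., and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12:251–257.

Gallager, R. G. 1963. *Low-Density Parity-Check Codes*. MIT Press.

Gertner, Y.; Ishai, Y.; Kushilevitz, E.; and Malkin, T. 2000. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences* 60(3):592–629.

Harris, T. E. 1963. *The Theory of Branching Processes*. Springer.

Kandasamy, S.; Bhattacharyya, A.; and Honavar, V. G. 2019. Minimum intervention cover of a causal graph. In *Proceedings of the 33rd AAAI Conference on Artificial Intelligence*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Nachmias, A., and Peres, Y. 2010. Critical percolation on random regular graphs. *Random Structures & Algorithms* 36(2):111–148.

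Pearl, J. 2009. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition.

Rajakumar, J.; Watson, J. D.; and Liu, Y.-K. 2024. Polynomial-time classical simulation of noisy IQP circuits with constant depth. arXiv:2403.14607.

Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. In *Proceedings of the 18th National Conference on Artificial Intelligence*, 567–573.
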